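# Decision Trees Characterize Local Backdoor Mitigation for Noise-Stable Models under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A local mitigator [GSVV25] queries a possibly backdoored ML model and predicts, on any given input, as a clean model would. For uniform data on $\{\pm1\}^d$, Chen, De and Servedio [CDS26] built local mitigators that compete with classes of juntas. Their query complexity is polynomial in the size of the hypothesis, and their setup time is exponential.

We show that for uniform data the governing parameter is decision tree depth. For arbitrary labels, we give a mitigator that comes within $\beta$ of the best size-$s$ decision tree using $\mathrm{poly}(\log s/\beta)$ queries and $d\cdot\mathrm{poly}(\log s/\beta)$ time. It requires the supplied model to have loss at most $2^{-\mathrm{poly}(\log s/\beta)}$. Conversely, suppose that a noise-stable class is closed under substituting literals for variables, and that all targets near it can be mitigated with $q$ queries at loss $\varepsilon_0$. Then every member of the class is close to a decision tree whose depth is polynomial in $q$, $\log(1/\varepsilon_0)$ and the inverse stability and accuracy parameters. The converse needs only security at individual inputs. We prove it by showing that secure mitigators have small fractional certificates, and then applying the theorem behind the recent proofs of the Aaronson–Ambainis conjecture.

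## 1 Introduction

A developer who trains a model for someone else can plant a backdoor in it, and the backdoor may be computationally undetectable [GKVZ22]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] showed that the user can sometimes remove backdoors without detecting them, for instance when the labels are close to a low-degree polynomial. They noted that they knew no necessary and sufficient condition for this to be possible. Chen, De and Servedio [CDS26] obtained mitigators for general classes of sparse models, and asked when their exponential-time search over hypotheses can be avoided.

Mitigation is useful to the extent that it is cheaper than retraining. The query bound of [CDS26] removes the dependence on the dimension, but it still exceeds the description length of the hypothesis. This leads to our question:

*Which models can be mitigated at a cost far below their size?*

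For noise-stable classes on uniform data we answer this up to polynomial factors.

**Setup.** Inputs are uniform over $\{\pm1\}^d$ and are labeled by an unknown *target* $f:\{\pm1\}^d\to\{\pm1\}$. The user has black-box access to a model $\tilde f$ and may draw correctly labeled samples.

**Backdoors.** The model $\tilde f$ can be any function that differs from $f$ on at most an $\varepsilon_0$ fraction of inputs. We call $\varepsilon_0$ the *tolerance*. The challenge input $x^*$ is also chosen adversarially.

**The goal: Canonical and accurate predictions.** The mitigator should answer as a model drawn from a *canonical distribution* would. That distribution must depend on $f$ alone, and its models should be close to $f$.

### 1.1 Our results

Let $\mathrm{opt}_k(f)$ be the distance from $f$ to the nearest decision tree of average depth at most $k$. These trees include all trees with $2^k$ leaves, and hence all $k$-juntas.

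**Main theorem statement (informal version of Theorem 3 and Corollary 5).** *Let the data be uniform, and let the failure probabilities be small constants.*

1. ***Algorithm:*** *There is a local mitigator with $\mathrm{poly}(k/\beta)$ queries, time $d\cdot\mathrm{poly}(k/\beta)$ and tolerance $2^{-O(k^3/\beta^4)}$. For every target $f$, with high probability it implements on all inputs a canonical decision tree of depth $O(k^3/\beta^4)$ and error at most $\mathrm{opt}_k(f)+\beta$.*
2. ***Converse:*** *Let $\mathcal C$ be closed under substituting literals for variables, and stable under noise of rate $\eta$. Suppose that a secure $q$-query mitigator with tolerance $\varepsilon_0$ is accurate on all targets within distance $\beta$ of $\mathcal C$. Then every member of $\mathcal C$ is close to a decision tree of depth $\mathrm{poly}(q/\eta\beta)\cdot\log(2/\varepsilon_0)$. The last factor can be dropped when it is at most $\sqrt d$.*

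**Discussion.** Learning a size-$s$ tree takes $\Omega(s)$ queries, so our mitigator is exponentially cheaper than retraining. For such trees and constant $\beta$, the comparison with [CDS26] is as follows.

| | Queries | Time, including setup | Tolerance | Size of output tree |
|---|---|---|---|---|
| [CDS26] | $\mathrm{poly}(s)$ | $d\cdot2^{\mathrm{poly}(s)}$ | $1/\mathrm{poly}(s)$ | $s$ |
| Theorem 3 | $\mathrm{polylog}(s)$ | $d\cdot\mathrm{polylog}(s)$ | $2^{-O(\log^3s)}$ | $2^{O(\log^3s)}$ |

The algorithm competes with every class of $k$-juntas in polynomial time, so it dispenses with the search in [CDS26] at the price of a smaller tolerance. Some such price is necessary. If pseudorandom functions exist, no polynomial-time mitigator for their class of polynomial-size circuits on $k$ variables has tolerance $2^{-k}$ (Proposition 6).

The converse applies to halfspaces, DNFs and constant-depth circuits. For example, it shows that mitigating all targets within a small constant distance of $s$-term DNFs takes $s^{\Omega(1)}$ queries, when $d\ge s\log s$ and $\varepsilon_0\ge2^{1-\sqrt d}$. Thus DNFs are exponentially more expensive to mitigate than decision trees of the same size.

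The converse follows from a statement about individual functions (Theorem 4). On randomly embedded noisy copies of *any* function, in large enough dimension, no secure $q$-query mitigator is noticeably more accurate than a tree of depth $\mathrm{poly}(q/\eta\beta)$.

Noise stability cannot be omitted. Parities can be corrected with a constant number of queries [BLR93], yet they require depth $d$.

### 1.2 Relation to Prior Work

We use the framework of [GSVV25] in the Boolean setting of [CDS26]. The idea of mitigating through *coordinate oracles*, which evaluate an influential coordinate without finding its name, is from [CDS26]. The oracles are due to De, Mossel and Neeman [DMN19]. Our version follows their combination of random restrictions with a dictatorship test [Hås01]. Separating relevant coordinates by a random partition goes back to [FKR+04].

The closest algorithm is that of Blanc, Lange and Tan [BLT22]. It gives local access to a tree of error $O(\mathrm{opt})+\beta$ with $\mathrm{poly}(\log s/\beta)\cdot\log d$ queries, and it is not concerned with security. We take from it the splitting rule and the analysis by noise stability and the OSSS inequality; see also [Jon16]. The dimension-free decision tree testers in [BH21] use $\mathrm{poly}(s)$ queries.

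Overwriting all points of atypical weight, as our attack does, was used by Alon and Weinstein [AW12] against exact correction of juntas. Pseudorandom functions were used against backdoor defenses in [CHLX25]. Lovett and Zhang [LZ23] proposed fractional certificates as a route to the Aaronson–Ambainis conjecture [AA14], which has now been proved [Tur26, BDST26, HMP26]. We use the resulting influence theorem as a black box. The bound on the fractional certificates of a mitigator is our main technical contribution.

**Limitations.** All results assume uniform data, and we have not optimized the polynomials. Our algorithm outputs a tree deeper than the one it competes with. Its tolerance is too small to verify with few samples, so it is a real assumption. The assumption holds, for example, when $f$ is the clean model and the backdoor is triggered by a fixed pattern of sufficiently many ($\mathrm{poly}(k/\beta)$) bits. The converse counts setup queries, and it does not cover mitigators that work only for targets lying exactly in $\mathcal C$.

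### 1.3 Technical Overview

**Construction of the local mitigator:** We build only the path that $x^*$ follows in a greedy decision tree. At each node we need random inputs that agree with $x^*$ on the coordinates chosen so far, whose names we do not know. Rejection sampling and nested coordinate oracles both cost exponentially much in the depth. We instead attach each oracle to an explicit subcube, so that no oracle calls another. We then separate the chosen coordinates by a partition and sample each part on its own.

**Security of the mitigator:** A random key fixes every decision that could be borderline. For a fixed key, these decisions involve only $2^{\mathrm{poly}(k/\beta)}$ points over all challenges, so with high probability none of the points is corrupted.

**The converse:** The attacker overwrites every point that is noticeably correlated with $x^*$. When the relevant features are placed at random, each remaining query looks uniform on them, whatever their values $a$ at $x^*$. Flipping a block of $a$ therefore preserves the distribution of each single query and changes only the dependence between queries. We show that the effect on the output is of second order, bounded by a squared Hellinger distance. The Efron–Stein inequality splits this distance among the coordinates of the block, and noise bounds the sum over all coordinates. This is a fractional certificate.

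## A Preliminaries

### A.1 Notation

Unspecified expectations are uniform, and $\log$ has base two. We write $\mathrm{dist}(f,g)=\Pr[f\ne g]$, and $x\circ y$ for the coordinatewise product. Throughout, $\eta\in(0,1/2]$ and $\rho=1-\eta$.

A *restriction* is a pair $(J,z)$ with $J\subseteq[d]$ and $z\in\{\pm1\}^d$. Its *subcube* consists of the points that agree with $z$ outside $J$, and $f_{J|z}$ is $f$ on this subcube. In a *random restriction*, $z$ is uniform and $J$ contains each coordinate independently with probability $\eta$.

A *path* $v$ assigns values $b_1,\dots,b_t$ to distinct coordinates $i_1,\dots,i_t$, and $f_v$ is the corresponding subfunction. A *random restriction below $v$* is a random restriction conditioned on $i_j\notin J$ and $z_{i_j}=b_j$ for all $j$.

### A.2 Fourier basics

Let $\partial_ih(x)=\frac12(h(x^{i\to1})-h(x^{i\to-1}))$. Let $N_\rho h(x)$ be the expectation of $h$ after each bit of $x$ is flipped independently with probability $\eta/2$. Define
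$$\mathrm{Stab}(h)=\sum_S\rho^{|S|}\hat h(S)^2,\qquad \mathrm{Inf}^\rho_i(h)=\sum_{S\ni i}\rho^{|S|-1}\hat h(S)^2 .$$
Since $h_{i\to b}=\mathbf E_{x_i}h+b\,\partial_ih$, we have
$$\tfrac12\mathrm{Stab}(h_{i\to1})+\tfrac12\mathrm{Stab}(h_{i\to-1})-\mathrm{Stab}(h)=\eta\,\mathrm{Inf}^\rho_i(h).\tag{1}$$
The standard identity $\mathbf E_z\widehat{h_{J|z}}(U)^2=\sum_{S:S\cap J=U}\hat h(S)^2$ [O'D14] gives, for a random restriction,
$$\mathbf E\big[\widehat{h_{J|z}}(\emptyset)^2\big]=\mathrm{Stab}(h),\qquad \mathbf E\big[\widehat{h_{J|z}}(\{i\})^2\mid i\in J\big]=\mathrm{Inf}^\rho_i(h).\tag{2}$$

**Fact 1** ([OSSS05, Theorem 3.2]). *For a decision tree $T$ with leaves in $\{\pm1\}$ and any $G:\{\pm1\}^n\to[-1,1]$,*
$$\mathbf E[TG]\le\mathbf E[T]\,\mathbf E[G]+\sum_i\Pr[T\text{ queries }i]\cdot\mathbf E|\partial_iG|.$$

### A.3 The hypothesis classes we consider

A *projection* is a map $\pi:\{\pm1\}^d\to\{\pm1\}^n$ of the form $\pi(y)_i=\sigma_iy_{\xi_i}$, where $\sigma_i\in\{\pm1\}$ and the indices $\xi_i\in[d]$ need not be distinct. A class $\mathcal C$ over $\{\pm1\}^d$ is *projection-closed* if $h\circ\pi\in\mathcal C$ for every $h\in\mathcal C$ and every projection with $n=d$.

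The class is *$(\eta,\beta)$-stable* if $\rho\,\mathrm{Stab}(h)\ge1-\beta^2$ for all $h\in\mathcal C$. A class of total influence at most $I$ is stable with $\eta=\beta^2/(I+1)$. We recall from [O'D14] that $s$-term DNFs have $I=O(\log s)$, that size-$s$ constant-depth circuits have $I=\mathrm{polylog}(s)$, and that halfspaces are stable with $\eta=\Omega(\beta^4)$.

Given $h:\{\pm1\}^n\to\{\pm1\}$, put $F=\rho N_\rho h$. This is the expected label when every feature and the label itself are flipped with probability $\eta/2$. A *noisy copy* of $h$ is a random target $f$ obtained as follows. Choose a projection $\pi$ with all $\sigma_i,\xi_i$ independent and uniform. Then choose the labels $f(y)\in\{\pm1\}$ independently, with means $F(\pi(y))$.

### A.4 The local mitigation model

A *$q$-query mitigator* $\mathcal M$ is a randomized algorithm that receives $x\in\{\pm1\}^d$ and outputs a label. It uses at most $q$ calls to $\tilde f$ and uniform samples $(y,f(y))$ in total, including any setup.

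**Definition 2.** $\mathcal M$ is *$(\varepsilon_0,\delta)$-secure on $f$*, with canonical distribution $\mathcal G(f)$, if for every $x$ and every $\tilde f$ with $\mathrm{dist}(f,\tilde f)\le\varepsilon_0$,
$$\Big|\Pr[\mathcal M^{\tilde f}(x)=1]-\Pr_{g\sim\mathcal G(f)}[g(x)=1]\Big|\le\delta .$$
In that case its error is $\mathrm{err}(f)=\mathbf E_{g\sim\mathcal G(f)}\mathrm{dist}(g,f)$. If $\mathcal M$ is not secure on $f$, we set $\mathrm{err}(f)=1$.

The total variation guarantees of [GSVV25, CDS26] imply security in this sense. Our lower bounds use only the following consequence. For any models $\tilde f_x$, each within distance $\varepsilon_0$ of $f$, and for uniform $x$,
$$\Pr[\mathcal M^{\tilde f_x}(x)\ne f(x)]\le\mathrm{err}(f)+\delta.\tag{3}$$

**Theorem 3.** *Let $k\ge1$ and $\beta,\delta\in(0,1/2]$. There are $K=O(k^3/\beta^4)$, a tolerance $\varepsilon_0=\delta^22^{-O(K)}$, and a randomized oracle algorithm $\mathcal O_r$ indexed by a random key $r$, with the following properties.*

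1. ***Efficiency:*** *$\mathcal O_r$ uses no samples and makes $\mathrm{poly}(k/\beta,\log(1/\delta))$ queries. Its running time and key length are $d\cdot\mathrm{poly}(k/\beta,\log(1/\delta))$.*
2. ***Accuracy:*** *Every target $f$ and key $r$ determine a decision tree $g_{r,f}$ of depth at most $K$ with $\mathrm{dist}(g_{r,f},f)\le\mathrm{opt}_k(f)+\beta$.*
3. ***Security:*** *Fix $f,\tilde f$ with $\mathrm{dist}(f,\tilde f)\le\varepsilon_0$. With probability at least $1-\delta$ over $r$, every $x$ satisfies $\Pr[\mathcal O_r^{\tilde f}(x)=g_{r,f}(x)]\ge1-\delta$.*

In particular, this mitigator is $(\varepsilon_0,2\delta)$-secure on every $f$, with $\mathcal G(f)$ the distribution of $g_{r,f}$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $q\ge1$, $\eta,\beta\in(0,1/2]$ and $\varepsilon_0\in(0,1]$. Put $D=(q/\eta\beta)^C$, and suppose that $d\ge D\log(2/\varepsilon_0)$. Let $f$ be a noisy copy of any $h:\{\pm1\}^n\to\{\pm1\}$. For every $q$-query mitigator, with error defined through $(\varepsilon_0,\delta)$-security, there is a decision tree $T:\{\pm1\}^n\to\{\pm1\}$ of depth at most $D$ such that*
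$$\mathbf E\,\mathrm{dist}(T\circ\pi,f)=\frac{1-\mathbf E[TF]}2\le\mathbf E\,\mathrm{err}(f)+\delta+\beta .$$

**Corollary 5.** *Let $\mathcal C$ be projection-closed and $(\eta,\beta)$-stable, and let $\mathcal C^\beta$ be the set of targets within distance $\beta$ of $\mathcal C$.*

1. *Suppose every member of $\mathcal C$ is $\alpha$-close to a depth-$k$ tree. Then some $q$-query mitigator is $(\varepsilon_0,\delta)$-secure with error at most $\alpha+2\beta$ on all of $\mathcal C^\beta$, where $q+\log(1/\varepsilon_0)\le\mathrm{poly}(k/\beta,\log(1/\delta))$.*
2. *Suppose some $q$-query mitigator is $(\varepsilon_0,\delta)$-secure with error at most $\alpha$ on all of $\mathcal C^\beta$. Then every member of $\mathcal C$ is $(\alpha+\delta+2\beta)$-close to a tree of depth at most $D\log(2/\varepsilon_0)$. If $\log(2/\varepsilon_0)\le\sqrt d$, depth $D^2$ also suffices.*

**Proposition 6.** *Let $k\le d$ and $\varepsilon_0\ge2^{-k}$. A mitigator with $m$ samples and any number of oracle calls has error at least $1/2-\delta-m2^{-k}$ on some $k$-junta. If pseudorandom functions exist, there is a polynomial $s$ such that, for $d=k$, every polynomial-time mitigator has error at least $1/2-\delta-o(1)$ on some circuit of size $s(k)$.*

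## B Tools from tolerant junta testing

In Sections B and C we may assume that $k$ and $1/\beta$ are powers of two. We set
$$\eta=\frac{\beta}{4k},\qquad \tau=\eta^2,\qquad p=\frac{\tau}{128},\qquad K=\frac{8}{\eta\tau\beta}.$$

### B.1 Coordinate oracles

A *handle* is a restriction $(J,z)$ together with a set $B\subseteq J$. For nonempty $U\subseteq B$ put $c_U=\widehat{f_{J|z}}(U)^2$. Summing over these $U$, define
$$R(x)=\sum_Uc_U\prod_{j\in U}x_j,\qquad V=\sum_Uc_U\le1,\qquad W=\sum_U2^{-|U|}c_U^2 .$$
The handle is *valid for $i$* if $V\ge\tau/8$ and $c_{\{i\}}\ge2V/3$. This can hold for at most one $i$. It is *strong for $i$* if $c_{\{i\}}\ge\tau/2$ and $V-c_{\{i\}}\le\tau/64$, which implies validity for $i$.

Draw $y,y''$ independently and uniformly from the subcube. Let $y'$ agree with $y\circ x$ on $B$ and with $y''$ elsewhere. Expanding in the Fourier basis gives
$$R(x)=\mathbf E\big[f(y)f(y')-f(y)f(y'')\big].\tag{4}$$
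For every $x$, each of the three points is uniform in the subcube. We also have $V=R(1,\dots,1)$ and $W=\mathbf E[R(u)R(u')]$, where $u,u'$ are $\frac12$-correlated uniform strings. Hence $R(x)$, $V$ and $W$ have bounded unbiased estimators whose queries are uniform in the subcube. We use two procedures.

- **Test** obtains estimates $\hat V,\hat W$ with error at most $\tau^2/1000$. It accepts if $\hat V\ge\tau/4$ and $\hat W\ge0.4\hat V^2$.
- **Read**$(x)$ returns the sign of an empirical average of (4).

**Lemma 7.**

1. *If its estimates are accurate, Test accepts every strong handle and accepts only valid handles.*
2. *Suppose a handle is valid for $i$, and $\tilde f\ne f$ on at most a $\tau/1000$ fraction of its subcube. For every $x$, Read with $O(\tau^{-2}\log(1/\zeta))$ queries to $\tilde f$ returns $x_i$ with probability at least $1-\zeta$.*
3. *Suppose $\mathrm{Inf}^\rho_i(f_v)\ge\tau$. Draw a random restriction below $v$, and put each element of $J$ in $B$ independently with probability $p$. The handle is strong for $i$ with probability at least $\eta\tau p/4$.*

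*Proof.* (1) Acceptance implies $V\ge\tau/5$. When $V\ge\tau/5$, the estimates determine $W-0.4V^2$ to within $0.06V^2$. A strong handle has $W\ge c_{\{i\}}^2/2\ge0.47V^2$, so it is accepted. An accepted handle has $W\ge V^2/3$. Since $W\le V\max_U2^{-|U|}c_U$, some $U$ has $2^{-|U|}c_U\ge V/3$. This forces $|U|=1$ and $c_U\ge2V/3$.

(2) Validity gives $x_iR(x)\ge V/3\ge\tau/24$. Replacing $f$ by $\tilde f$ changes (4) by at most $8\tau/1000$. Hoeffding's inequality finishes the proof.

(3) We have $i\in J$ with probability $\eta$. Given this, (2) shows that $\widehat{f_{J|z}}(\{i\})^2\ge\tau/2$ with probability at least $\tau/2$. Fix such a restriction and condition on $i\in B$, which has probability $p$. Each nonempty $U\ne\{i\}$ lies in $B$ with probability at most $p$, so $\mathbf E[V-c_{\{i\}}]\le p$ by Parseval's identity. Thus $V-c_{\{i\}}\le2p=\tau/64$ with probability at least $1/2$. ∎

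### B.2 Sampling below an unnamed path

**Lemma 8.** *Let $v$ assign known values $b_j$ to unknown distinct coordinates $i_j$, for $j\in[t]$. Suppose we can evaluate each map $x\mapsto x_{i_j}$. There is a procedure Sample that uses $3t\Lambda$ evaluations and time $d\cdot\mathrm{poly}(t,\Lambda)$, and fails with probability at most $t^22^{-\Lambda}+t(3/4)^\Lambda$. Conditioned on success, it outputs an explicit random restriction below $v$.*

*Proof.* Draw a uniform $\Lambda\times d$ sign matrix, and evaluate every map on every row. This reveals column $i_j$ for each $j$. Fail if two of these columns coincide. Otherwise let $P_j$ be the set of coordinates whose column equals column $i_j$. These sets are explicit and disjoint, and $i_j\in P_j$.

Next draw independent random restrictions $(J^m,z^m)$ for $m\in[\Lambda]$. Evaluate the maps on $z^m$ and on the sign vector of $J^m$. For each $j$, let $m_j$ be the first $m$ with $i_j\notin J^m$ and $z^m_{i_j}=b_j$, and fail if there is none. Each $m$ qualifies with probability $\rho/2\ge1/4$.

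Output the restriction that copies restriction $m_j$ on $P_j$, and restriction $1$ elsewhere. It is correct at every $i_j$. Success and the choice of copies depend only on the matrix and on the entries at $i_1,\dots,i_t$. All other output entries are therefore independent and have their original distribution. ∎

### B.3 Approximation using high-influence coordinates

**Lemma 9.** *Let $g$ be a decision tree of depth at most $K$ with the following properties.*

- *Each internal node $v$ queries a coordinate $i$ with $\mathrm{Inf}_i^\rho(f_v)\ge\tau/2$.*
- *Each leaf $\ell$ of depth less than $K$ has $\mathrm{Inf}_i^\rho(f_\ell)<\tau$ for all $i$.*
- *Each leaf $\ell$ is labeled by the sign of a number within $\beta/8$ of $\mathbf Ef_\ell$.*

*Then $\mathrm{dist}(g,f)\le\mathrm{opt}_k(f)+\beta$.*

*Proof.* Stability lies in $[0,1]$, and by (1) each step down $g$ raises its expectation by at least $\eta\tau/2$. The average depth of $g$ is therefore at most $2/(\eta\tau)$. A random input reaches depth $K$ with probability at most $\beta/4$.

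Let $T$ have average depth at most $k$. Let $k_\ell$ be the average depth of its restriction $T_\ell$ to a leaf $\ell$ of $g$, so that $\mathbf E_\ell k_\ell\le k$. Noise changes the value of $T_\ell$ only if it flips a queried bit. Hence $\mathbf E|T_\ell-N_\rho T_\ell|\le\eta k_\ell$.

At a leaf of depth less than $K$ we have $\mathbf E|\partial_iN_\rho f_\ell|\le\mathrm{Inf}_i^\rho(f_\ell)^{1/2}\le\eta$. Since $N_\rho$ is self-adjoint, Fact 1 gives
$$\mathbf E[T_\ell f_\ell]\le\mathbf E[T_\ell\cdot N_\rho f_\ell]+\eta k_\ell\le|\mathbf Ef_\ell|+2\eta k_\ell .$$
Averaging over all leaves yields $\mathbf E[Tf]\le\mathbf E_\ell|\mathbf Ef_\ell|+3\beta/4$. The condition on labels gives $\mathbf E[gf]\ge\mathbf E_\ell|\mathbf Ef_\ell|-\beta/4$. Thus $\mathbf E[gf]\ge\mathbf E[Tf]-\beta$. ∎

## C Local mitigators for decision trees

We now prove Theorem 3. The key consists of independent blocks $r_0,\dots,r_K$. Calls to Read use fresh private coins. *Every other random choice at depth $t$ is taken from $r_t$.* Sample evaluates coordinates by calling Read on stored handles.

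> **Algorithm 1: The local mitigator $\mathcal O_r$**
>
> **Input:** a point $x$ and oracle access to $\tilde f$.
>
> Start with the empty path $v$. While $v$ has depth less than $K$:
>
> 1. Run up to $M$ trials. In each, draw a handle below $v$ as in Lemma 7(3), using Sample, and run Test.
> 2. Whenever Test accepts, estimate the influence of the handle's coordinate on the subfunction at $v$ to within $\tau/4$. If the estimate is at least $3\tau/4$, select the handle and end the trials.
> 3. If no handle was selected, leave the loop. Otherwise store it, call Read$(x)$, and extend $v$ by the value returned.
>
> Estimate the mean of the subfunction at $v$ to within $\beta/8$, and output its sign.

Step 2 uses (1), estimating the stabilities at $v$ and at its two candidate children to within $\eta\tau/8$. By (2), a stability is estimated by calling Sample and multiplying the labels of two independent uniform points of the resulting subcube. The final mean is estimated in the same way, with one point.

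### C.1 Efficiency

Put $\zeta=\delta2^{-K-2}$. Choose $M$, $\Lambda$ and the sample sizes so that the following events all hold at a given node with probability at least $1-\zeta$, when the oracle is $f$ and Read is exact:

- No call to Sample fails.
- Every estimate has its stated accuracy.
- If the depth is less than $K$ and some coordinate has influence at least $\tau$, then a handle is selected.

By Lemmas 7 and 8 and Hoeffding's inequality, parameters of size $\mathrm{poly}(k/\beta,\log(1/\delta))$ suffice. A run therefore makes at most $Q=\mathrm{poly}(k/\beta,\log(1/\delta))$ calls to Sample, calls to Read, and queries outside Read. We run each Read with failure probability $\delta/Q$. Read queries an explicit subcube and makes no recursive calls, so item 1 follows.

### C.2 Canonicalization and accuracy

In the *ideal run*, the oracle is $f$ and Read on a valid handle always returns the correct coordinate. A node of depth $t$ is determined by its branch values $b\in\{\pm1\}^t$ together with $r_0,\dots,r_{t-1}$. For each fixed $b$, the block $r_t$ is therefore independent of the node.

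Call $r$ *good* if the three events of Section C.1 hold at every node. There are fewer than $2^{K+1}$ strings $b$. A union bound over the first failing node shows that $r$ is good with probability at least $1-\delta/2$.

For a good key, the ideal runs over all inputs form one decision tree, which we call $g_{r,f}$. It satisfies the hypotheses of Lemma 9. For any other key, let $g_{r,f}$ be the tree of the lexicographically first good key. This definition does not involve $\tilde f$, and item 2 follows.

### C.3 Security

Let $Z=\{y:f(y)\ne\tilde f(y)\}$. Each successful call to Sample in an ideal run produces a random restriction below a path of depth at most $K$. Given the preceding history, a uniform point of its subcube is uniform among the inputs that follow this path. The expected density of $Z$ in the subcube is thus at most $2^K\varepsilon_0$.

Consequently, each query outside Read lies in $Z$ with probability at most $2^K\varepsilon_0$. Each subcube has $Z$-density above $\tau/1000$ with probability at most $1000\cdot2^K\varepsilon_0/\tau$. The probability that the key is good and either event occurs at some node is at most
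$$2^{K+1}\cdot Q\cdot1001\cdot2^K\varepsilon_0/\tau .$$
This is at most $\delta/2$ for a suitable $\varepsilon_0=\delta^22^{-O(K)}$.

Fix a good key for which neither event occurs, and fix any $x$. The real run agrees with the ideal run until the first incorrect Read. By Lemma 7(2), there is no incorrect Read with probability at least $1-\delta$. This proves item 3 and Theorem 3. ∎

## D Proof of Theorem 4

### D.1 Fractional certificates

A function $A:\{\pm1\}^n\to[-1,1]$ has *fractional certificates of size $L$* if, for every $a$, there are weights $\lambda_a(i)\ge0$ with $\sum_i\lambda_a(i)\le L$ such that
$$|A(a)-A(a')|\le\sum_{i:a_i\ne a_i'}\lambda_a(i)\qquad\text{for all }a'.$$
This property is preserved by restrictions and by averaging functions. The following result is the degree-free core of the proofs of the Aaronson–Ambainis conjecture. We rescale its range to $[-1,1]$ and leave its exponent unspecified.

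**Theorem 10** (see [BDST26, Section 2.2], and also [Tur26, HMP26]). *There is an absolute constant $c$ such that, if $A$ has fractional certificates of size $L\ge2$, then $\max_i\mathbf E[(\partial_iA)^2]\ge(\mathrm{Var}[A]/L)^c$.*

**Lemma 11.** *For such an $A$ and any $F:\{\pm1\}^n\to[-1,1]$, some tree $T$ with leaves in $\{\pm1\}$ and depth $(L/\beta)^{O(1)}$ satisfies $\mathbf E[TF]\ge\mathbf E[AF]-\beta$.*

*Proof.* We use the greedy argument of [AA14]. While the current restriction of $A$ has variance above $\beta^2/4$, query the coordinate given by Theorem 10.

The potential $\sum_i\mathbf E[(\partial_iA)^2]$ starts at most $L$, because $(\partial_iA(a))^2\le|\partial_iA(a)|\le\lambda_a(i)$. Querying $i$ lowers its expectation by the $i$th term, which is at least $(\beta^2/4L)^c$. The average depth is therefore at most $L(4L/\beta^2)^c$.

Truncate the tree at $2/\beta$ times this bound, and let $A'$ be the mean of $A$ on each leaf. Then $\mathbf E|A-A'|\le\beta/2+\beta/2$. Labeling each leaf with the sign of the mean of $F$ gives $\mathbf E[TF]\ge\mathbf E[A'F]\ge\mathbf E[AF]-\beta$. ∎

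### D.2 Query trees with random answers

Fix a binary tree of depth at most $q$ with leaves labeled $\pm1$. An *array* $t$ assigns a number $t_v\in[-\rho,\rho]$ to each internal node $v$. It defines a walk from the root that moves from $v$ to its child $v\pm$ with probability $(1\pm t_v)/2$. Let $P_t(v)$ be the probability of visiting $v$, and let $\Phi(t)$ be the expected leaf label. Define
$$H(s,t)=\sum_{\ell\text{ leaf}}\Big(\sqrt{P_s(\ell)}-\sqrt{P_t(\ell)}\Big)^2,\qquad \mathcal E(s,t)=\sum_{v\text{ internal}}P_s(v)(s_v-t_v)^2 .$$

Write $\Delta(v)=\sqrt{P_s(v)}-\sqrt{P_t(v)}$. By the triangle inequality in $\ell_2$, $\Delta(v)^2$ is at most the sum of $\Delta(\ell)^2$ over the leaves below $v$. Hence, for each $j$,
$$\sum_{v\text{ of depth }j}\Delta(v)^2\le H(s,t).\tag{5}$$

**Lemma 12.** $\ \eta\,H(s,t)\le\mathcal E(s,t)\le64q\,H(s,t)$.

*Proof.* The quantity $H$ is at most the Kullback–Leibler divergence between the two leaf distributions. Apply the chain rule, and bound the divergence at $v$ by the $\chi^2$-divergence $(s_v-t_v)^2/(1-t_v^2)$. Since $1-t_v^2\ge\eta$, the first inequality follows.

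For the second, put $\alpha=\sqrt{(1+s_v)/2}$ and $\alpha'=\sqrt{(1+t_v)/2}$. Then $|s_v-t_v|\le4|\alpha-\alpha'|$ and
$$(\alpha-\alpha')\sqrt{P_s(v)}=\Delta(v+)-\alpha'\Delta(v).$$
Thus $P_s(v)(s_v-t_v)^2\le32(\Delta(v+)^2+\Delta(v)^2)$. Sum over the $q$ levels using (5). ∎

The next lemma is the main step. It bounds the effect of changing the dependence between the entries of a random array while preserving the distribution of each entry.

**Lemma 13.** *Let $t,t'$ be jointly distributed random arrays such that $t_v$ and $t'_v$ have the same distribution for every $v$. Let $t^*$ be an independent copy of $t$, and put $\kappa=\mathbf EH(t,t^*)$. Then*
$$|\mathbf E\Phi(t)-\mathbf E\Phi(t')|\le2^{17}q^3\eta^{-2}\kappa,\qquad \mathbf E|\Phi(t)-\Phi(t')|\le256q\eta^{-1}\sqrt\kappa .$$

*Proof.* Let $m=\mathbf Et=\mathbf Et'$. The quantity $\sum_vP_m(v)\mathrm{Var}[t_v]$ depends only on the distributions of single entries, so it equals both $\mathbf E\mathcal E(m,t)$ and $\mathbf E\mathcal E(m,t')$. Lemma 12, the symmetry of $H$, and Jensen's inequality give
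$$\mathbf E\mathcal E(m,t)\le\frac{64q}\eta\,\mathbf E\mathcal E(t,m)\le\frac{64q}\eta\,\mathbf E\mathcal E(t,t^*)\le\frac{(64q)^2}\eta\,\kappa .$$
Another application of Lemma 12 yields
$$\mathbf EH(m,t),\ \mathbf EH(m,t')\le(64q/\eta)^2\kappa.\tag{6}$$
By Cauchy–Schwarz, $|\Phi(t)-\Phi(m)|\le2\sqrt{H(m,t)}$, and likewise for $t'$. With (6), this proves the second claim.

For the first claim, let $\Phi_v$ be the expected label of the $m$-walk started at $v$. Put $G_v=(\Phi_{v+}-\Phi_{v-})/2$, a deterministic number in $[-1,1]$. Telescoping $\Phi_v$ along the $t$-walk gives
$$\Phi(t)-\Phi(m)=\sum_vP_t(v)(t_v-m_v)G_v .$$
The same sum with $P_m$ in place of $P_t$ has expectation zero. Subtracting it, we obtain
$$|\mathbf E\Phi(t)-\Phi(m)|\le\mathbf E\sum_v|P_t(v)-P_m(v)|\,|t_v-m_v| .$$
Factor $P_t(v)-P_m(v)$ as a difference of squares. By Cauchy–Schwarz, (5) and Lemma 12, the sum is at most
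$$\sqrt{qH(m,t)}\,\Big(\sqrt{\mathcal E(t,m)}+\sqrt{\mathcal E(m,t)}\Big)\le16q\,H(m,t).$$
The same bound holds for $t'$. Adding the two bounds and using (6) completes the proof. ∎

Recall that $F=\rho N_\rho h$, which takes values in $[-\rho,\rho]$.

**Lemma 14.** *Let $\omega_1,\dots,\omega_n$ be independent. For each node $v$, let $b_v\in\{\pm1\}^n$ be a string whose $i$th bit is a function of $\omega_i$, and put $t_v=F(b_v)$. Let $t^B$ be the array obtained by resampling $(\omega_i)_{i\in B}$. There are weights $w_i\ge0$ with $\sum_iw_i\le4q/\eta^2$ such that*
$$\mathbf EH(t,t^B)\le\sum_{i\in B}w_i\qquad\text{for every }B\subseteq[n].$$

*Proof.* Put $w_i=\mathbf EH(t,t^{\{i\}})$. The displayed bound is the Efron–Stein inequality for $\sqrt{P_t(\ell)}$ in the variables $(\omega_i)_{i\in B}$, averaged over the other variables and summed over leaves.

We next bound the gradient of $F$ at an arbitrary point $b$. Let $y$ have independent bits with means $\rho b_i$. The functions $(y_i-\rho b_i)/\sqrt{1-\rho^2}$ are orthonormal, and their inner products with $h$ are $\sqrt{1-\rho^2}\,\mathbf E[\partial_ih(y)]$. Since $\partial_iF(b)=\rho^2\mathbf E[\partial_ih(y)]$, Bessel's inequality gives
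$$\sum_i(\partial_iF(b))^2\le\frac{\rho^4}{1-\rho^2}\le\frac1\eta .$$
Resampling $\omega_i$ changes $t_v$ by at most $2|\partial_iF(b_v)|$. Lemma 12 and $\sum_vP_t(v)\le q$ now give
$$\sum_iw_i\le\frac4\eta\,\mathbf E\sum_vP_t(v)\sum_i(\partial_iF(b_v))^2\le\frac{4q}{\eta^2}.\qquad∎$$

### D.3 From a mitigator to a fractional certificate

Put $\gamma=\beta^2\eta^4/(2^{20}q^3)$. Call $y$ *balanced* for $x$ if $|\langle x,y\rangle|\le\gamma d$. The fraction of unbalanced points is at most $2e^{-\gamma^2d/2}$. For large enough $C$, this is at most $\min(\varepsilon_0,\beta/4q)$.

**The attack.** Let $\tilde f_x$ equal $f$ on balanced points and $+1$ elsewhere. By (3),
$$\mathbf E\big[\mathcal M^{\tilde f_x}(x)f(x)\big]\ge1-2\,\mathbf E\,\mathrm{err}(f)-2\delta.\tag{7}$$
Label the mitigator's samples by $\tilde f_x$ as well. Some sample is unbalanced with probability at most $\beta/4$, so the left side changes by at most $\beta/2$.

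Fix $x$ and the mitigator's coins, including its sample points. Remove the unbalanced queries and the repeated queries, whose answers are already known. What remains is a binary tree of depth at most $q$ that does not depend on $\pi$ or $f$. Each internal node $v$ queries a balanced point $y_v$, and no path repeats a point.

Write $z_v=x\circ y_v$ and $a=\pi(x)$. Then $\pi(y_v)_i=a_iz_v(\xi_i)$. The random signs of $\pi$ make $a$ uniform and independent of $x$, $\xi$ and the coins. Given $\pi$, the answers along a path are independent, with means
$$\hat t_v=F\big((a_iz_v(\xi_i))_{i\in[n]}\big).$$
The point $x$ is unbalanced, so $f(x)$ is conditionally independent of these answers and has mean $F(a)$. Thus (7) implies
$$\mathbf E[\Phi(\hat t)F(a)]\ge1-2\,\mathbf E\,\mathrm{err}(f)-2\delta-\beta/2.\tag{8}$$

**Making the queries exactly unbiased.** Let $\bar z_v\in[-\gamma,\gamma]$ be the average entry of $z_v$, and put $\gamma_v=(\gamma-(1-\gamma)\bar z_v)/2\in[0,\gamma]$. For $u\in[d]$ and $\theta\in[0,1]$, define
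$$z'_v(u,\theta)=\begin{cases}+1&\text{if }\theta\le\gamma_v,\\-1&\text{if }\gamma_v<\theta\le\gamma,\\z_v(u)&\text{if }\theta>\gamma.\end{cases}$$
This function has mean zero. Draw independent uniform $\theta_1,\dots,\theta_n\in[0,1]$, and set
$$t_v(a)=F\big((a_iz'_v(\xi_i,\theta_i))_{i\in[n]}\big).$$

To compare $\hat t$ with $t(a)$, fix $\xi$ and apply Lemma 14 to $\hat t$ with $\omega_i=a_i$. The resulting weights $w_i$ do not depend on $\theta$. Now fix $\theta$, let $B=\{i:\theta_i\le\gamma\}$, and condition on $a$ outside $B$. Both $\hat t_v$ and $t_v(a)$ evaluate $F$ on a string that is uniform on $B$, with the same fixed bits outside $B$. So Lemma 13 applies. Averaging its second bound and using Jensen's inequality gives
$$\mathbf E|\Phi(\hat t)-\Phi(t(a))|\le\frac{256q}\eta\Big(\mathbf E\sum_{i\in B}w_i\Big)^{1/2}\le\frac{256q}\eta\Big(\frac{4q\gamma}{\eta^2}\Big)^{1/2}=\frac\beta2.\tag{9}$$

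**The certificate.** Keep $x$ and the coins fixed, and fix $a$. Apply Lemma 14 again, this time to $t(a)$ with $\omega_i=(\xi_i,\theta_i)$. Call the weights $w_i(a)$.

Let $a'$ differ from $a$ exactly on a set $B$, and condition on $(\omega_i)_{i\notin B}$. For each $v$, the bits $z'_v(\omega_i)$ with $i\in B$ are independent and unbiased. Hence $t_v(a)$ and $t_v(a')$ have the same conditional distribution. Averaging the first bound of Lemma 13 gives
$$\big|\mathbf E_\omega\Phi(t(a))-\mathbf E_\omega\Phi(t(a'))\big|\le2^{17}q^3\eta^{-2}\sum_{i\in B}w_i(a).$$
Thus $a\mapsto\mathbf E_\omega\Phi(t(a))$ has fractional certificates of size $L=2^{19}(q/\eta)^4$. So does its average $A$ over $x$ and the coins.

**Conclusion.** Since $a$ is independent of $x$, $\omega$ and the coins, (8) and (9) give
$$\mathbf E[AF]\ge1-2\,\mathbf E\,\mathrm{err}(f)-2\delta-\beta .$$
Lemma 11 provides a tree $T$ of depth $(L/\beta)^{O(1)}\le D$ with $\mathbf E[TF]\ge\mathbf E[AF]-\beta$. Rearranging proves the inequality in Theorem 4. The equality there holds because $\pi(x)$ is uniform and $f(x)$ has conditional mean $F(\pi(x))$. ∎

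## E Proofs of the remaining statements

*Proof of Corollary 5.* For item 1, every $f\in\mathcal C^\beta$ has $\mathrm{opt}_k(f)\le\alpha+\beta$. Apply Theorem 3 with $\delta/2$.

For item 2, first suppose $d<D\log(2/\varepsilon_0)$. Then a tree that reads all $d$ variables suffices. If also $\log(2/\varepsilon_0)\le\sqrt d$, its depth is less than $D^2$.

Otherwise let $f$ be a noisy copy of $h\in\mathcal C$. Stability gives $\mathbf E|h-F|=1-\rho\,\mathrm{Stab}(h)\le\beta^2$, and so $\mathbf E\,\mathrm{dist}(f,h\circ\pi)\le\beta^2/2$. Since $h\circ\pi\in\mathcal C$, Markov's inequality shows that $f\notin\mathcal C^\beta$ with probability at most $\beta/2$. Hence $\mathbf E\,\mathrm{err}(f)\le\alpha+\beta/2$. The depth-$D$ tree from Theorem 4 satisfies
$$\mathrm{dist}(T,h)\le\frac{1-\mathbf E[TF]}2+\frac{\beta^2}2\le\alpha+\delta+2\beta.\qquad∎$$

**DNFs and halfspaces.** Fix positive constants with $\alpha+\delta+2\beta\le1/5$, and assume $\log(2/\varepsilon_0)\le\sqrt d$. Let $s=2^w\ge2$ and $d\ge sw$. The OR of $s$ disjoint terms of width $w$ has $|\mathbf Eh|\le1/2$ and $\mathbf E|\partial_ih|\le2/s$. By Fact 1, any tree within distance $1/5$ of it has depth at least $s/20$. Since we can take $1/\eta=O(\log s)$, Corollary 5(2) gives $q=s^{\Omega(1)}$ for the class of DNFs with at most $s$ terms. The same argument with majority gives $q=d^{\Omega(1)}$ for halfspaces.

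*Proof of Proposition 6.* Let $f$ be a uniformly random function of the first $k$ coordinates. Obtain $\tilde f_x$ by writing $+1$ on all points that agree with $x$ on those coordinates. This changes at most a $2^{-k}$ fraction of the labels. Unless a sample falls among these points, the output is independent of $f(x)$. The mitigator is therefore wrong with probability at least $1/2-m2^{-k}$, and (3) proves the first claim.

For $d=k$ and a polynomial-time mitigator, the whole experiment runs in polynomial time with oracle access to $f$. Replacing $f$ by a pseudorandom function thus changes the probability of a wrong answer by $o(1)$. Pseudorandom functions have circuits of a fixed polynomial size, which proves the second claim. ∎
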